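\documentclass[10pt]{article}
\usepackage[margin=25mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[linesnumbered,ruled]{algorithm2e}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\nm}[1]{\lVert #1\rVert}

\title{Dictionary learning in the max norm:\\ Global guarantees for arbitrary data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a polynomial time algorithm that learns a dictionary whose sparse codes reproduce \emph{every coordinate} of a sample. It competes with an arbitrary $d\times r$ dictionary with entries in $[-1,1]$, used with coefficient vectors of $\ell_1$ norm at most $s$. It needs no incoherence, no generative model and no initialization, and it tolerates adversarial entrywise noise, missing entries and outliers. For every fixed $\gamma>0$, the learned codes have $O((dr)^{\gamma}(s/\varepsilon)^{O(1/\gamma)})$ non-zero entries and excess max norm error at most $\varepsilon$. For binary data, the sign of a sparse linear combination of the learned atoms reproduces the sample exactly. For real data, the linear combination is followed by one entrywise division. Earlier distribution-free algorithms control only the average error over coordinates. We also show that statistical query algorithms of polynomial complexity cannot reduce the factor $(dr)^\gamma$ to $(dr)^{o(1)}$, whatever decoder they use.
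\end{abstract}

\section{Introduction}
In dictionary learning we observe vectors $y^1,\dots,y^n\in\R^d$ of the form
\[
y^k\approx A^*x^{k*},
\]
where the dictionary $A^*\in\R^{d\times r}$ is unknown and each $x^{k*}$ is sparse, or at least has small $\ell_1$ norm. Most of the theory for this problem is Euclidean. Chatterji and Bartlett \cite{CB} proposed a different geometry. They bound the largest entry of $A^*$ instead of its operator norm, allow $r$ to be any polynomial in $d$, and measure errors entrywise. Their analysis also asks for incoherence, random coefficients and, following their erratum, a starting point close to $A^*$.

We ask what can be learned from the bound on the entries alone. Under so weak a condition the data do not determine $A^*$. What remains meaningful is the task that a dictionary serves: giving each new sample a short code from which it can be reconstructed. In the max norm, the reconstruction has to be right in every coordinate.

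This is much more demanding than being right on average. For example, index the coordinates by $\mathbb F_2^{\ell}$, and let a sample be the indicator of a random subspace of dimension $\ell/3$. Each sample is an average of characters, so it has a coefficient vector of $\ell_1$ norm one in a $d\times d$ sign matrix. On average over coordinates, the zero vector is an excellent approximation. In the max norm all $d^{1/3}$ non-zero entries must be accounted for, although two samples typically share only one of them.

\subsection{Related Work}
Under generative models one can recover $A^*$ itself. Guarantees for incoherent overcomplete dictionaries appear in \cite{AAJNT,AGM,AGMM}. Later work allows greater sparsity \cite{BKS,NW} or partly adversarial supports \cite{AV}. All of these results restrict the law of the coefficients.

Two papers without a generative model are closest to ours. Hazan and Ma \cite{HM} study the same class as we do, $\nm{A^*}_\infty\le1$ and $\nm{x^*}_1\le s$. For each fixed $p$ they obtain, in polynomial time, codes of length $\tilde O(s^2r^{1/p}/\varepsilon^2)$ whose \emph{average} error per coordinate is $\varepsilon$ plus a constant multiple of the optimum. Their decoder solves a sum-of-squares program, and no dictionary is produced. Bhaskara and Tai \cite{BT} do produce a dictionary. For bounded coefficients it has $r\,\mathrm{poly}(s/\varepsilon)$ atoms and $\mathrm{poly}(s/\varepsilon)$-sparse codes, with error measured in the Frobenius norm. An average guarantee can be made entrywise by listing the badly approximated coordinates, but this costs a fixed power of $d$. For noiseless data, the bound of \cite{HM} leads in this way to codes of length about $d^{2/3}$.

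Like \cite{BT}, we add one atom at a time, choosing a vector that correlates with many residuals. In Euclidean space they show that one of the residuals is such a vector. In the max norm the residuals lie in the $\ell_1$ ball and may have nearly disjoint supports, so a different argument is needed.

Several of our tools have known sources. The encoder is boosting by multiplicative weights \cite{FS}. Splitting off small sets of coordinates is in the spirit of Arora, Barak and Steurer \cite{ABS}. Conditioning on a few coordinates is a form of correlation rounding \cite{BRS,RT}. High even moments are used to isolate one of many atoms in \cite{BKS,HM}, and moment tensors are contracted with samples in \cite{AGMM,AGJ}. Our lower bound combines fingerprinting with the planted constraint satisfaction method of \cite{FPV}.

\subsection{Contributions}
Our main result, Theorem~\ref{thm:main}, reduces the exponent of $d$ in the code length to any positive constant, in polynomial time and with an explicit dictionary. The algorithm learns two matrices $A$ and $B$ with bounded entries, and decodes a sparse integer vector $x$ as
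\[
\hat y_i=s\,\frac{(Ax)_i}{(Bx)_i}.
\]
The denominator is analogous to the normalization used when overlapping image patches are averaged \cite{EA}. For binary data it is not needed, and the learned representation has the same form as the unknown one (Theorem~\ref{thm:sign}). Both results hold for every distribution of samples. To our knowledge, no polynomial time algorithm with either guarantee was known, even for constant $s$ and $\varepsilon$.

The key step is Theorem~\ref{thm:update}, which finds a bounded vector that correlates with many residuals in the $\ell_1$ ball. Theorem~\ref{thm:lower} gives evidence that a polynomial overhead in code length is unavoidable.

\subsection{Organization}
Section~\ref{sec:alg} describes the algorithm. Section~\ref{sec:main} gives the assumptions and results, and Section~\ref{sec:proof} proves convergence. The appendices contain the auxiliary lemmas, the analysis of the dictionary update and the lower bound. The proofs use no result from the papers above.

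\subsubsection*{Notation}
For a vector, matrix or tensor, $\nm{\cdot}_\infty$ is the largest magnitude of an entry. The vector $f|_U$ agrees with $f$ on $U$ and is zero elsewhere. A \emph{word} $\omega=(i_1,\dots,i_j)$ is a sequence of coordinates, with repetitions allowed, and $|\omega|=j$ is its length. Juxtaposition denotes concatenation of words. We put $f(\omega)=f_{i_1}\cdots f_{i_j}$, with value $1$ on the empty word. For a symmetric tensor $W$, we write $W[z_1,\dots,z_j]$ for its contraction with $j$ vectors. The letter $C$ denotes absolute constants, and $C_\gamma$ denotes constants that depend only on $\gamma$. Logarithms are natural.

\section{Algorithm}\label{sec:alg}
A sample is a pair $(\Omega,y)$, where $\Omega\subseteq[d]$ is a non-empty set of observed coordinates and $y\in\R^\Omega$. The algorithm is given the size $r$ and the $\ell_1$ budget $s$ of the dictionaries it competes with. It is also given a noise level $\eta\in[0,s]$, an accuracy $\varepsilon\in(0,s]$, a failure rate $\alpha\in(0,1)$ and an exponent $\gamma\in(0,1]$.

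We stack $A$ on top of $B$ to form a matrix $F$ with $2d$ rows. Row $i$ of $A$ and row $i$ of $B$ form \emph{block $i$}.

\begin{algorithm}[h]
\caption{Alternating coding and dictionary growth}\label{alg}
\KwIn{Samples $(\Omega^k,y^k)$, $k=1,\dots,n$.}
Let $F$ be the matrix with $2d$ rows and no columns\;
\While{true}{
Run the encoder on each sample, and record its residual $g^k$ if it stalls\;
Compute the list of candidates from these residuals\;
\eIf{some candidate $v$ has $\ip{g^k}{v}\ge\lambda$ for at least $\beta n$ stalled samples}
{append $v$ as the last column of $F$\;}{\Return $F$\;}
}
\end{algorithm}

The parameters are set as follows. We have not optimized them.
\begin{enumerate}
\item Orders: $q=\lceil30/\gamma\rceil$ and $m=2q^2$.
\item Scales: $H=\lceil\max\{10s/\varepsilon,\ (16dr/\alpha)^{1/m}\}\rceil$, $G=H^{10}$ and $Q=G^q$. Note that $H\ge10$.
\item Thresholds: $\theta=Q^{-2}H^{-4}$, $\zeta=\frac12\big(H(2d)^3\big)^{-m}$ and $\lambda=1/\lceil4d^{2/q}H/\theta\rceil$.
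\item Code length: $K=\lceil8\log(2d)/\lambda^2\rceil$.
\item Progress per round: $\beta=\alpha\theta\zeta/(4M)$, where $M=(2+\lceil\log n\rceil/\zeta)^q$.
\end{enumerate}

\subsection{Sparse Coding Step}\label{sec:enc}
We turn a sample into at most $2d$ \emph{constraint vectors} $u_c\in\R^{2d}$. For each $i\in\Omega$, take the two vectors that vanish outside block $i$ and on that block equal
\begin{equation}\label{eq:constraints}
(s,\ \eta+\varepsilon-y_i)\qquad\text{and}\qquad(-s,\ \eta+\varepsilon+y_i),
\end{equation}
and divide each by its $\ell_1$ norm. In the \emph{binary version} of the algorithm, where $y_i\in\{\pm1\}$, take instead the single vector $(y_i,0)$. The encoder looks for an $x$ that makes every $\ip{u_c}{Fx}$ positive.

It starts from $x=0$ and weights $w_c=1$, and attempts $K$ steps. A step computes the \emph{residual}
\[
g=\frac{\sum_cw_cu_c}{\sum_cw_c},\qquad\text{which satisfies }\nm{g}_1\le1,
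\]
and finds the first column $F_j$ with $\ip{g}{F_j}\ge\lambda$. It then increases $x_j$ by one and multiplies each $w_c$ by $1-\frac\lambda2\ip{u_c}{F_j}$. If there is no such column, the encoder \emph{stalls} with residual $g$. If all $K$ steps succeed, it returns $x$.

\subsection{Update for the Dictionary}\label{sec:upd}
The update first divides the stalled samples into groups, and then extracts candidate atoms from each group.

\subsubsection*{Groups}
A \emph{group} is a pair $(I,V)$, where $I$ is a set of stalled samples and $V$ is a union of blocks. Its \emph{members} are the vectors $f^k=g^k|_V/\nm{g^k|_V}_1$ for $k\in I$. Let $D=|V|$, and let $\E$ denote the average over members. For a word $\omega$ over $V$ and an integer $b\ge1$, define
\[
P(\omega)=\E|f(\omega)|,\qquad U(\omega,b)=\{i\in V:\ P(\omega i)>Q^bP(\omega)/D\}.
\]
Since $\sum_iP(\omega i)=P(\omega)$, we have $|U(\omega,b)|\le D/Q^b$. In particular, this set is empty if $Q^b>D$.

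A member $f$ is \emph{heavy} for $(\omega,b)$ if $\nm{f|_{U(\omega,b)}}_1>G^{-b}$. The group is \emph{regular} if, for every $(\omega,b)$ with $|\omega|<2m$, at most a $\zeta$ fraction of its members are heavy.

We start with one group, consisting of all $2d$ coordinates and all stalled samples with $\nm{g^k}_1\ge1/H$. While some group $(I,V)$ is not regular, we choose a pair $(\omega,b)$ that violates regularity. We move the samples that are heavy for this pair into a new group, whose coordinate set is the union of the blocks meeting $U(\omega,b)$. The other samples stay in the old group. Empty groups are dropped.

\subsubsection*{Candidates}
Fix one of the final groups and a word $\sigma$ with $|\sigma|<m$ and $P(\sigma)>0$. Put
\begin{equation}\label{eq:p}
p_i=\max\{P(\sigma i)/P(\sigma),\ 1/D\},\qquad i\in V.
\end{equation}
Call $\omega\in V^m$ \emph{typical} if $P(\sigma\omega)\le(Q^2/D)^mP(\sigma)$. Define a symmetric tensor of order $m$ by
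\begin{equation}\label{eq:W}
W^\sigma_\omega=\frac{\E\big[\,|f(\sigma)|\,f(\omega)\big]}{P(\sigma)\,Q^{2m}\,p(\omega)}\quad\text{if $\omega$ is typical},\qquad W^\sigma_\omega=0\quad\text{otherwise}.
\end{equation}
Since $p(\omega)\ge D^{-m}$, we have $\nm{W^\sigma}_\infty\le1$.

The \emph{raw candidates} are the non-zero vectors $\pm W^\sigma[z_1,\dots,z_{m-1}]$, rescaled to have max norm one and extended by zero outside $V$. Here each $z_j$ ranges over the members of the group and the standard basis vectors of $\R^V$. The \emph{candidates} are the raw candidates of all groups and all words $\sigma$, with entries rounded toward zero to multiples of $\lambda$.

\section{Main Results and Assumptions}\label{sec:main}
\subsection{Assumptions}
The samples are drawn independently from a distribution $\mathcal D$, about which nothing is assumed. The following conditions describe the dictionaries and samples that we compete with.

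\subsubsection*{Assumption on $A^*$}
\begin{enumerate}[({A}1)]
\item \textbf{Bounded max norm:} \emph{$A^*\in\R^{d\times r}$ and $\nm{A^*}_\infty\le1$.}
\end{enumerate}

\subsubsection*{Conditions on a sample}
\begin{enumerate}[({B}1)]
\item \textbf{Real data:} \emph{$A^*$ fits $(\Omega,y)$ if some $x^*$ with $\nm{x^*}_1\le s$ satisfies $|y_i-(A^*x^*)_i|\le\eta$ for all $i\in\Omega$.}
\item \textbf{Binary data:} \emph{$A^*$ fits $(\Omega,y)$ if some $x^*$ with $\nm{x^*}_1\le s$ satisfies $y_i(A^*x^*)_i\ge\varepsilon$ for all $i\in\Omega$.}
\end{enumerate}
The noise and the set $\Omega$ may depend on $A^*$ and $x^*$ in any way. After rescaling, (A1) and (B1) cover the model of \cite{CB}, using only its bounds on the entries of $A^*$ and on the number and size of the coefficients.

\subsection{Main Result}
\begin{theorem}\label{thm:main}
Let $\delta\in(0,1)$ and $\Lambda=4drs\log(2/\delta)/(\alpha\varepsilon)$. For a suitable $n\le C_\gamma\Lambda^{C/\gamma^3}$, Algorithm~\ref{alg} uses at most $C_\gamma\Lambda^{C/\gamma^5}$ arithmetic operations and returns $A,B\in[-1,1]^{d\times N}$, with $N\le n$, that have the following properties.
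\begin{enumerate}[(i)]
\item On any sample on which it does not stall, the encoder returns $x\in\mathbb Z_{\ge0}^N$ with
\[
\nm{x}_0\le\nm{x}_1=K\le C_\gamma\,(dr/\alpha)^{\gamma}\,(s/\varepsilon)^{C/\gamma}
\]
and, for every $i\in\Omega$,
\[
(Bx)_i\ge\frac12,\qquad\Big|\,y_i-s\,\frac{(Ax)_i}{(Bx)_i}\Big|\le\eta+\varepsilon.
\]
\item Let $A^*$ satisfy (A1). With probability at least $1-\delta$ over the training samples,
\[
\mathcal D\{\text{$A^*$ fits the sample in the sense of (B1), and the encoder stalls}\}\le\alpha.
\]
\end{enumerate}
\end{theorem}

Thus the learned dictionary encodes as large a fraction of the data as any bounded dictionary of size $r$ fits, up to $\alpha$. If $r$ and $1/\alpha$ are polynomial in $d$ and $s/\varepsilon=d^{o(1)}$, the code length can be made smaller than any fixed positive power of $d$. For noiseless integer data, taking $\varepsilon<1/2$ and rounding makes the code lossless.

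\begin{theorem}\label{thm:sign}
For the binary version of the algorithm, Theorem~\ref{thm:main} holds with (B2) in place of (B1), and with the reconstruction guarantee replaced by
\[
y_i(Ax)_i\ge1\qquad\text{for every }i\in\Omega.
\]
\end{theorem}

In the language of classification, the samples are tasks on a common domain of size $d$, and each task is a large margin vote of $r$ unknown base classifiers. Theorem~\ref{thm:sign} learns a base class of polynomial size in which a new task is a vote of $K$ classifiers.

\begin{remark}
The codes also predict unobserved entries. Suppose $\Omega$ consists of $T$ independent draws from a distribution $\pi$ on $[d]$, which may depend on the full vector $y$. There are at most $N^K$ codes. By a union bound, with probability at least $1-\delta$, every code that is accurate on $\Omega$ is accurate outside a set of $\pi$-measure $(K\log N+\log(1/\delta))/T$.
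\end{remark}

\begin{theorem}[informal]\label{thm:lower}
Fix $k\ge2$, and let $s=1$, $\eta=0$, $r\le d^3$ and $\Omega=[d]$. A statistical query algorithm that finds codes of at most $d^{1/(k+1)}-2$ bits with max norm error less than one, for any decoder, needs $d^{\Omega(k)}$ queries or tolerance $d^{-\Omega(k)}$.
\end{theorem}

The formal statement is in Appendix~\ref{app:lower}. Algorithm~\ref{alg} uses individual samples and so lies outside this model. The lower bound is therefore evidence, and not a proof, that no polynomial time algorithm achieves overhead $d^{o(1)}$.

\section{Proof of Convergence}\label{sec:proof}
We prove Theorems~\ref{thm:main} and~\ref{thm:sign} together. Fix $A^*$, and call a sample an \emph{inlier} if $A^*$ fits it. The proof rests on the following guarantee for the dictionary update, proved in Appendix~\ref{app:update}.

\begin{theorem}\label{thm:update}
If the encoder stalls on at least $\alpha n/2$ inliers, then some candidate $v$ satisfies $\ip{g^k}{v}\ge\lambda$ for at least $\beta n$ stalled samples.
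\end{theorem}

\begin{proof}[Proof of Theorems~\ref{thm:main} and~\ref{thm:sign}]
\emph{Step 1: Accuracy.} By Lemma~\ref{lem:enc}, a returned code has $\ip{u_c}{Fx}\ge1$ for every constraint. In the binary version this is the claim. In the real version, the vectors in \eqref{eq:constraints} have $\ell_1$ norm at least $s$, so
\[
(\eta+\varepsilon)(Bx)_i-|s(Ax)_i-y_i(Bx)_i|\ge s.
\]
Hence $(Bx)_i\ge s/(\eta+\varepsilon)\ge1/2$, and dividing by $(Bx)_i$ gives the error bound.

\emph{Step 2: Code length.} We have $1/\lambda\le5d^{2/q}H^{20q+5}$ and $H\le20(s/\varepsilon)(16dr/\alpha)^{1/(2q^2)}$. Therefore
\[
K\le C\log(2d)\,d^{4/q}H^{50q}\le C_\gamma(dr/\alpha)^{30/q}(s/\varepsilon)^{50q}.
\]
Since $30/\gamma\le q\le31/\gamma$, this proves (i).

\emph{Step 3: Termination.} The encoder always selects the first suitable column, so appending a column does not change any step that it has already taken. Each appended column lets at least $\beta n$ samples take a further step. No sample takes more than $K$ steps, so $N\le K/\beta$. By Theorem~\ref{thm:update}, fewer than $\alpha n/2$ training samples are stalled inliers when the algorithm returns. Lemma~\ref{lem:finite} now gives (ii), the bound on $n$, and $N\le n$.

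\emph{Step 4: Running time.} By Lemma~\ref{lem:groups}, each round performs at most $qn$ splits. Testing a group for regularity, and listing and testing its candidates, takes at most $C_\gamma(2dn)^{Cm}$ operations. There are at most $n+1$ rounds, and $m\le C/\gamma^2$. The stated bound follows.
\end{proof}

\section{Conclusion}
A bound on the entries of the unknown dictionary is enough to learn short codes that are accurate in every coordinate. The exponents in our bounds are large, so this is a statement about polynomial time and not a practical method. Three questions remain open. Can the division be removed for real data? Can the exponent of $s/\varepsilon$ be made independent of $\gamma$? How close to $r$ can the number of learned atoms be?

\appendix
\section{Additional Details for the Proof of Convergence}
\subsection{Auxiliary Lemmas}
\begin{lemma}\label{lem:enc}
If the encoder completes $K$ steps, then $\ip{u_c}{Fx}\ge1$ for every constraint $c$.
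\end{lemma}
\begin{proof}
A step that uses $F_j$ multiplies $\sum_cw_c$ by $1-\frac\lambda2\ip{g}{F_j}\le e^{-\lambda^2/2}$. Also $|\ip{u_c}{F_j}|\le1$, and $1-z\ge e^{-z-z^2}$ for $|z|\le1/2$. After $K$ steps, therefore,
\[
\exp\Big(-\frac\lambda2\ip{u_c}{Fx}-\frac{K\lambda^2}{4}\Big)\le w_c\le2d\,e^{-K\lambda^2/2}.
\]
Since $\log(2d)\le K\lambda^2/8$, we obtain $\ip{u_c}{Fx}\ge K\lambda/4\ge1$.
\end{proof}

The next lemma says that the residual of an inlier correlates with a true atom even after it is restricted to an arbitrary set of blocks. This is the reason for using a ratio as the decoder: it makes the constraints homogeneous. Let
\[
F^*=\begin{pmatrix}A^*&0\\0&\mathbf 1\end{pmatrix}\in[-1,1]^{2d\times(r+1)},
\]
where $\mathbf 1$ is the all-ones column.

\begin{lemma}\label{lem:restrict}
Let $g$ be a residual of an inlier. Then $\nm{g}_1\ge1/H$, and for every union of blocks $V$,
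\[
\max_j|\ip{g|_V}{F^*_j}|\ge\nm{g|_V}_1/H.
\]
\end{lemma}
\begin{proof}
Let $z=(x^*/(2s),\,1/2)$, so that $\nm{z}_1\le1$. Under (B1), the inner products of $F^*z$ with the two vectors in \eqref{eq:constraints} are
\[
\tfrac12\big(\eta+\varepsilon\pm((A^*x^*)_i-y_i)\big)\ge\varepsilon/2.
\]
These vectors have $\ell_1$ norm at most $5s$, since $|y_i|\le s+\eta\le2s$. Hence $\ip{u_c}{F^*z}\ge\varepsilon/(10s)\ge1/H$ for all $c$. The same bound is immediate under (B2).

Write $g=\sum_c\pi_cu_c$, where $\pi$ is a probability vector. Then $\nm{g}_1\ge\ip{g}{F^*z}\ge1/H$. Let $\pi(V)$ be the total weight of the constraints whose block lies in $V$. Each $u_c$ is supported on one block, so $\ip{g|_V}{F^*z}\ge\pi(V)/H\ge\nm{g|_V}_1/H$. The claim follows because $\nm{z}_1\le1$.
\end{proof}

\subsection{Finite Sample Guarantees}
\begin{lemma}\label{lem:finite}
There is an $n$ with $K/\beta\le n\le C_\gamma\Lambda^{C/\gamma^3}$ for which the following holds with probability at least $1-\delta$. Every possible output $F$ that stalls on fewer than $\alpha n/2$ training inliers satisfies $\mathcal D\{\text{inlier and stall}\}\le\alpha$.
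\end{lemma}
\begin{proof}
An output has at most $K/\beta$ columns, with entries in $\lambda\mathbb Z\cap[-1,1]$. There are at most $(3/\lambda)^{2dK/\beta+1}$ such matrices. Fix one for which $\mathcal D\{\text{inlier and stall}\}>\alpha$. By the Chernoff bound, it stalls on fewer than $\alpha n/2$ training inliers with probability at most $e^{-\alpha n/8}$. It therefore suffices that
\[
n\ge\frac8\alpha\Big[\Big(\frac{2dK}{\beta}+1\Big)\log\frac3\lambda+\log\frac1\delta\Big].
\]
By the choice of parameters, the right side is at most $C_\gamma\Lambda^{Cq^3}(1+\log n)^q\le C_\gamma\Lambda^{Cq^3}\sqrt n$. Hence some $n\le C_\gamma\Lambda^{C/\gamma^3}$ satisfies the inequality.
\end{proof}

\section{Analysis of the Dictionary Update}\label{app:update}
\subsection{The Groups}
\begin{lemma}\label{lem:groups}
The splitting procedure ends after at most $qn$ splits, with at most $M$ groups. If sample $k$ ends in a group with coordinate set $V$, then $\nm{g^k|_V}_1\ge d^{-2/q}/H$.
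\end{lemma}
\begin{proof}
Suppose a split along $(\omega,b)$ moves sample $k$ from $V$ to $V'$. Blocks have two coordinates, so $|V'|\le2|V|/Q^b\le|V|/Q^{b/2}$. Since the sample is heavy,
\[
\frac{\nm{g^k|_{V'}}_1}{\nm{g^k|_V}_1}>G^{-b}=Q^{-b/q}\ge\Big(\frac{|V'|}{|V|}\Big)^{2/q}.
\]
Coordinate sets have size between $2$ and $2d$. Multiplying these inequalities over the moves of sample $k$, and using $\nm{g^k}_1\ge1/H$, proves the last claim.

Each move divides the number of coordinates by at least $\sqrt Q=H^{5q}>d^{1/q}$. So a sample moves at most $q$ times, and there are at most $qn$ splits.

Regard a new group as a child of the group from which it was split. The resulting tree has depth at most $q$. Each split removes more than a $\zeta$ fraction of the current members, so a group has at most $1+(\log n)/\zeta$ children. The tree therefore has at most $M$ nodes.
\end{proof}

\subsection{Finding an Atom in a Regular Group}
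\begin{lemma}\label{lem:key}
Let $(I,V)$ be a regular group. Suppose that some $a\in[-1,1]^V$ satisfies $\ip{f}{a}\ge1/H$ on a set $S$ containing at least an $H^{-m}$ fraction of the members. Then some raw candidate $v$ of this group satisfies $\ip{f}{v}\ge\theta/2$ for at least a $\theta\zeta$ fraction of the members.
\end{lemma}
\begin{proof}
Step 1 chooses $\sigma$ so that the reweighted mean of $S$ has bounded density with respect to $p$. Step 2 shows that atypical words carry very little mass. Step 3 deduces that $W^\sigma$ is large at that mean, and Step 4 extracts a vector from $W^\sigma$.

\emph{Step 1: Choice of $\sigma$.} Let $P_S(\omega)=\E[\mathbb I(f\in S)\,|f(\omega)|]$. Start with the empty word $\sigma$. While some $i$ satisfies
\[
P_S(\sigma i)>Hp_iP_S(\sigma),
\]
where $p$ is given by \eqref{eq:p} for the current $\sigma$, append $i$ to $\sigma$.

Since $p_i\ge P(\sigma i)/P(\sigma)$, each extension multiplies $P_S(\sigma)/P(\sigma)$ by more than $H$. This ratio is at least $H^{-m}$ initially and never exceeds one, so there are fewer than $m$ extensions. Since $p_i\ge1/D$, each extension multiplies $P_S(\sigma)$ by at least $1/D$. The final word therefore satisfies $|\sigma|<m$ and
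\begin{equation}\label{eq:pin}
\frac{P_S(\sigma)}{P(\sigma)}\ge H^{-m},\qquad P(\sigma)\ge P_S(\sigma)\ge(HD)^{-m},\qquad\frac{P_S(\sigma i)}{P_S(\sigma)}\le Hp_i\quad\text{for all }i.
\end{equation}

Let $\mu$ be the distribution on members with weights proportional to $|f(\sigma)|$, and let $\nu$ be $\mu$ conditioned on $S$. Put $\bar f=\E_\nu f$ and $h_i=\bar f_i/p_i$. By \eqref{eq:pin}, $\mu(S)\ge H^{-m}$ and $\nm{h}_\infty\le H$.

We have $\nm{\bar f}_1\ge\ip{\bar f}{a}\ge1/H$ and $\sum_ip_i\le2$. By the Cauchy--Schwarz inequality,
\[
\ip{\bar f}{h}=\sum_i\frac{\bar f_i^{\,2}}{p_i}\ge\frac1{2H^2}.
\]
Since $m$ is even, we may discard the members outside $S$ and apply Jensen's inequality:
\begin{equation}\label{eq:signal}
\E_\mu\ip{f}{h}^m\ge\mu(S)\,\ip{\bar f}{h}^m\ge2^{-m}H^{-3m}.
\end{equation}

\emph{Step 2: Atypical words.} For a word $\rho$ and a coordinate $i$, let $b(\rho,i)$ be the largest $b$ with $i\in U(\rho,b)$, or zero if there is none. Then
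\begin{equation}\label{eq:level}
P(\rho i)\le Q^{b(\rho,i)+1}P(\rho)/D,\qquad G^{b(\rho,i)}\le D.
\end{equation}
If $|\rho|<2m$, regularity and $|f(\rho)|\le1$ give
\[
\sum_{i\in U(\rho,b)}P(\rho i)=\E\big[\,|f(\rho)|\,\nm{f|_{U(\rho,b)}}_1\big]\le G^{-b}P(\rho)+\zeta.
\]
Summing over $b$, and using $G\ge4$, we get
\begin{equation}\label{eq:onestep}
\sum_iP(\rho i)\,G^{b(\rho,i)/2}\le P(\rho)+\sum_{b\ge1:\ G^b\le D}G^{b/2}\big(G^{-b}P(\rho)+\zeta\big)\le2P(\rho)+2\sqrt D\,\zeta.
\end{equation}

For $\omega=(i_1,\dots,i_j)$ with $j\le m$, define
\[
L(\omega)=\sum_{t=1}^jb(\sigma i_1\cdots i_{t-1},\,i_t),\qquad Z_j=\sum_{\omega\in V^j}P(\sigma\omega)\,G^{L(\omega)/2}.
\]
There are $D^j$ words of length $j$, and each has $G^{L(\omega)/2}\le D^{j/2}$. So \eqref{eq:onestep} gives $Z_{j+1}\le2Z_j+2D^{2m}\zeta$ for $j<m$. By the choice of $\zeta$ and by \eqref{eq:pin},
\[
2D^{2m}\zeta\le(HD)^{-m}\le P(\sigma)=Z_0.
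\]
Hence $Z_m\le2^{m+1}P(\sigma)$.

By \eqref{eq:level}, every $\omega\in V^m$ with $L(\omega)\le m$ is typical. Therefore
\begin{equation}\label{eq:tail}
\sum_{\omega\text{ atypical}}\E_\mu|f(\omega)|=\sum_{\omega\text{ atypical}}\frac{P(\sigma\omega)}{P(\sigma)}\le2^{m+1}G^{-m/2}=2^{m+1}H^{-5m}.
\end{equation}

\emph{Step 3: The value at the mean.} Write $W=W^\sigma$. By \eqref{eq:W},
\[
Q^{2m}\,W[\bar f,\dots,\bar f]=\sum_{\omega\text{ typical}}\E_\mu[f(\omega)]\,h(\omega).
\]
The same sum over all of $V^m$ equals $\E_\mu\ip{f}{h}^m$. Since $|h(\omega)|\le H^m$, the bounds \eqref{eq:signal} and \eqref{eq:tail} give
\[
Q^{2m}\,W[\bar f,\dots,\bar f]\ge2^{-m}H^{-3m}-2^{m+1}H^{-4m}\ge H^{-4m},
\]
where the last step uses $H\ge10$. Thus $W[\bar f,\dots,\bar f]\ge\theta^m$.

\emph{Step 4: Extracting a vector.} Draw $z_1,\dots,z_m$ independently from $\nu$. Let $\phi_j$ be the expectation of $\nm{W[z_1,\dots,z_j]}_\infty$. Contraction with a vector of unit $\ell_1$ norm cannot increase the max norm. By multilinearity and Step 3,
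\[
1\ge\phi_0\ge\phi_1\ge\dots\ge\phi_m\ge\theta^m.
\]
So $\phi_{j+1}\ge\theta\phi_j>0$ for some $j<m$. We can therefore fix members $z_1,\dots,z_j$ such that the tensor $T=W[z_1,\dots,z_j]$ is non-zero and
\[
\E_\nu\nm{T[f]}_\infty\ge\theta\nm{T}_\infty.
\]
The ratio $\nm{T[f]}_\infty/\nm{T}_\infty$ lies in $[0,1]$, so it is at least $\theta/2$ with $\nu$-probability at least $\theta/2$.

Each entry of $T[f]$ is the inner product of $f$ with a vector obtained by contracting $T$ with $m-j-1$ standard basis vectors. Such a vector has max norm at most $\nm{T}_\infty$, and if it is non-zero, it is a raw candidate after rescaling. Counting signs, there are at most $2D^{m-1}$ of these raw candidates. One of them, $v$, therefore satisfies
\[
\nu\{\ip{f}{v}\ge\theta/2\}\ge\frac{\theta}{4D^{m-1}}.
\]
Finally, the density of $\nu$ with respect to the uniform distribution on members is at most $1/P_S(\sigma)\le(HD)^m$. So $\ip{f}{v}\ge\theta/2$ for at least a $\theta/(4H^mD^{2m-1})\ge\theta\zeta$ fraction of the members.
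\end{proof}

\subsection{Proof of Theorem~\ref{thm:update}}
\begin{proof}
By Lemma~\ref{lem:restrict}, every stalled inlier belongs to the initial group, and hence to a final group. The final groups in which inliers form less than an $\alpha/4$ fraction contain at most $\alpha n/4$ inliers in total. The other groups contain at least $\alpha n/4$ inliers. By Lemma~\ref{lem:groups}, one of those groups, $(I,V)$, has $|I|\ge\alpha n/(4M)$.

By Lemma~\ref{lem:restrict}, each member of this group that comes from an inlier has inner product at least $1/H$ with one of the $2(r+1)$ vectors $\pm F^*_j|_V$. One of these vectors serves at least an $\alpha/(8(r+1))\ge H^{-m}$ fraction of the members. Lemma~\ref{lem:key} gives a raw candidate $v$ with $\ip{f^k}{v}\ge\theta/2$ for at least $\theta\zeta|I|\ge\beta n$ samples.

This vector is supported on $V$. For each of those samples, Lemma~\ref{lem:groups} therefore gives
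\[
\ip{g^k}{v}=\nm{g^k|_V}_1\,\ip{f^k}{v}\ge\frac{\theta}{2d^{2/q}H}\ge2\lambda.
\]
Rounding $v$ changes this inner product by at most $\lambda\nm{g^k}_1\le\lambda$.
\end{proof}

\section{Lower Bounds: Proof of Theorem~\ref{thm:lower}}\label{app:lower}
A statistical query \cite{Kearns} of tolerance $\tau$ is a function $\psi:\R^d\to[-1,1]$. The oracle may answer with any number within $\tau$ of its expectation. We allow the algorithm unlimited computation, and identify its output with the range $\mathcal C\subset\R^d$ of its decoder. It \emph{succeeds} if more than half of the distribution lies at max norm distance less than one from $\mathcal C$. The formal version of Theorem~\ref{thm:lower} is as follows.

\begin{theorem}
Let $k\ge2$, let $t\ge2k$ be a power of two, and let $d=t^{k+1}$. There is a random distribution $\mathcal D_\varphi$ on $\{0,\pm1\}^d$, with a valid oracle, that has the following properties.
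\begin{enumerate}[(i)]
\item For every $\varphi$ there is an $A^*\in\{\pm1\}^{d\times r}$, with $r\le d^3$, such that every sample equals $A^*x^*$ for some $x^*$ with $\nm{x^*}_1=1$.
\item An algorithm that makes $T$ queries of tolerance $\tau\le1/4$ and outputs a set with $|\mathcal C|\le2^{t-2}$ succeeds with probability at most $(T+1)\tau^{-2}d^{-(k-1)}$.
\end{enumerate}
\end{theorem}
\begin{proof}
\emph{Step 1: The distribution.} Let $\mathbb F$ be the field with $t$ elements, and index the coordinates by $(b,u)\in\mathbb F\times\mathbb F^k$. For each coordinate, independently choose a uniformly random function $\varphi_{b,u}:\mathbb F\to\{\pm1\}$ that takes each value $t/2$ times. To draw a sample, choose independent uniform polynomials $f:\mathbb F\to\mathbb F^k$ and $c:\mathbb F\to\mathbb F$ of degree less than $k$, and set
\[
y_{b,u}=\mathbb I(u=f(b))\,\varphi_{b,u}(c(b)).
\]
The support $S_f$ of $y$ is the graph of $f$, and has $t$ elements.

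\emph{Step 2: The dictionary.} Let $\chi:\mathbb F\to\{\pm1\}$ be a non-trivial additive character. For $\ell\in\mathbb F^k$ and polynomials $e,c:\mathbb F\to\mathbb F$ of degree less than $k$, define an atom with entries
\[
\chi(\ell\cdot u-e(b))\,\varphi_{b,u}(c(b)).
\]
There are $t^{3k}\le d^3$ atoms. The average of $\chi(\ell\cdot(u-f(b)))$ over $\ell$ is $\mathbb I(u=f(b))$. So $y$ is the average over $\ell$ of the atoms indexed by $(\ell,\ell\cdot f,c)$, which proves (i).

\emph{Step 3: One query.} Let $\mathcal D_0$ be the distribution that chooses $S_f$ as above and fills it with independent uniform signs. On vectors with support $S_f$, expand a query as
\[
\psi(y)=\sum_{U\subseteq S_f}\hat\psi_f(U)\prod_{i\in U}y_i,\qquad\text{where }\sum_U\hat\psi_f(U)^2\le1.
\]
Then $\E_{\mathcal D_\varphi}\psi-\E_{\mathcal D_0}\psi=\sum_{U\ne\emptyset}\kappa_UX_U$, where $U$ ranges over sets whose elements have distinct first coordinates, and
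\[
\kappa_U=\E_f\big[\mathbb I(U\subseteq S_f)\,\hat\psi_f(U)\big],\qquad X_U=\E_c\prod_{(b,u)\in U}\varphi_{b,u}(c(b)).
\]

The values of $c$ at any $k$ distinct points are independent and uniform, so $X_U=0$ when $1\le|U|\le k$. If $U\ne U'$, negating $\varphi_i$ for some $i\in U\triangle U'$ preserves the law of $\varphi$ and negates $X_UX_{U'}$. Hence $\E_\varphi[X_UX_{U'}]=0$. Also $|X_U|\le1$.

For $|U|>k$ we have $\mathbb P(U\subseteq S_f)\le t^{-k^2}$, since the values of $f$ at $k$ distinct points are independent and uniform on $\mathbb F^k$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:var}
\E_\varphi\big(\E_{\mathcal D_\varphi}\psi-\E_{\mathcal D_0}\psi\big)^2\le\sum_{|U|>k}\kappa_U^2\le t^{-k^2}\,\E_f\sum_{U\subseteq S_f}\hat\psi_f(U)^2\le d^{-(k-1)}.
\end{equation}

\emph{Step 4: All queries.} The oracle answers $\E_{\mathcal D_0}\psi$ whenever that answer is valid, and gives the true expectation otherwise. Fix the randomness of the algorithm and run it with the answers from $\mathcal D_0$. This determines queries $\psi_1,\dots,\psi_T$ and an output $\mathcal C$, none of which depends on $\varphi$.

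Let $\psi_{T+1}$ be the indicator of being at distance less than one from $\mathcal C$. For each support $S_f$, a point of $\mathcal C$ is that close to at most one of the $2^t$ sign patterns. So $\E_{\mathcal D_0}\psi_{T+1}\le1/4$.

By \eqref{eq:var}, Markov's inequality and a union bound, all $T+1$ functions have expectations under $\mathcal D_\varphi$ within $\tau$ of those under $\mathcal D_0$, except with probability $(T+1)\tau^{-2}d^{-(k-1)}$. On that event the algorithm outputs $\mathcal C$, and $\E_{\mathcal D_\varphi}\psi_{T+1}\le1/2$, so it does not succeed.
\end{proof}

\end{document}
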